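# Gumbel and Fréchet limits for the normed empirical moment generating function of a log-concave random vector

Claude

*Autonomous unpublished manuscript*

**Abstract**

For real observations, the maximum of the normed empirical moment generating function process is known to have a Gumbel limit under suitable conditions. We ask what happens for vectors. For every log-concave density on $\mathbb R^d$, with $d$ fixed and the parameter unrestricted, the maximum is asymptotically distributed as the larger of two independent variables. One is a Gumbel variable with explicit norming, and the other is the contribution of a single outlying observation. A Gumbel limit exists if and only if the Fisher–Rao volume $V(r)$ of the Kullback–Leibler ball of radius $r$ satisfies $V'(r)=o(\log V(r))$. For normal samples the limit is Gumbel when $d\le2$ and Fréchet when $d\ge3$.

Keywords: Empirical moment generating function, extreme value distribution, log-concave density, Cramér transform, Rice formula, affine surface area.

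AMS 2020 subject classifications: 62E20, 60G70, 52A23.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent random vectors in $\mathbb R^d$ whose common distribution $F$ has a log-concave density $f$. Write $Fg=\int g\,dF$, $K(\theta)=\log\int e^{\theta\cdot x}dF(x)$ and $\Theta=\{K<\infty\}$, and let $F_\theta$ have density $f_\theta(x)=e^{\theta\cdot x-K(\theta)}f(x)$. The normed empirical moment generating function process and its maximum are given by

$$g_\theta(x)=e^{[\theta\cdot x-K(\theta)]/2},\qquad S_n(\theta)=n^{-1/2}\sum_{i=1}^n[g_\theta(X_i)-Fg_\theta],\qquad M_n=\sup_{\theta\in\Theta}S_n(\theta).\tag{1}$$

Maxima of this kind arise as score statistics in tests of homogeneity against two-component mixtures. For $d=1$ and normal $F$, Hartigan (1985) discovered their divergence and Bickel & Chernoff (1993) found a Gumbel limit. Liu *et al.* (2003) and Liu & Shao (2004) obtained Gumbel limits for the likelihood ratio in gamma and normal mixtures.

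The closest work is Stewart & Robinson (2004), whose parameter is half of ours. They treat a general $F$ on the line, under a series of conditions and sometimes with a restricted parameter, by approximating $S_n$ uniformly with a Gaussian process. For $d\ge2$, the limit laws and approximations known to us require a bounded parameter set; see Pilla & Loader (2005), Azaïs *et al.* (2009) and the review of Brazzale & Mameli (2024).

Does the Gumbel law survive in higher dimensions? To state the answer, let $I(x)=\sup_\theta[\theta\cdot x-K(\theta)]$ be the Cramér transform, so that $\breve g=e^{I/2}$ is the envelope of the functions $g_\theta$. The largest contribution that one observation can make to $S_n$ is $J_n=n^{-1/2}\max_i\breve g(X_i)$. We show that, for an explicit sequence $b_n\to\infty$,

$$P(M_n\le u)=\exp\{-e^{-b_n(u-b_n)}\}\,P(J_n\le u)+o(1),\tag{2}$$

uniformly in $u$ and over all log-concave densities on $\mathbb R^d$. We then determine exactly when the second factor can be dropped.

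For normal samples it can be dropped if and only if $d\le2$. When $d\ge3$, $M_n$ has order $(\log n)^{(d-2)/4}$ rather than $(\log\log n)^{1/2}$, and its limit is Fréchet. For the density proportional to $e^{-|x|}$ the Gumbel law holds up to $d=3$, and for independent Laplace coordinates it holds in every dimension. For $d\ge2$ the largest possible order of $M_n$ is $n^{(d-1)/4}$. We do not treat discrete distributions, growing dimension or the likelihood ratio statistic.

Single observations are known to dominate some other standardised maxima. Einmahl (1996) found this for the multivariate uniform empirical distribution function, in contrast with the Gumbel law of Jaeschke (1979). Kabluchko & Wang (2014) found it for certain scan statistics. Since $J_n$ need not tend to zero even when the Gumbel law holds, we approximate only the central part of the sample by a Gaussian field. We then show that the remaining observations affect a negligible part of $\Theta$.

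Section 2 describes the geometry of $\Theta$, and section 3 treats the two parts of the sample. The main result is in section 4, the criterion for a Gumbel limit in section 5, and examples in section 6. The longer proofs are collected in section 7.

## 2 Some geometric preliminaries

The positive constants $c,C$ depend only on $d$ and may change from line to line. We write $a\asymp b$ for $ca\le b\le Ca$. In sections 2–4 the density may vary with $n$ or $r$, so all limits there are uniform in $f$.

We use three facts about a log-concave vector $Y$ with mean zero and identity covariance (Lovász & Vempala 2007, section 5):

- $Ee^{c|Y|}\le C$;
- the density of $Y$ at $0$ lies between $c$ and $C$;
- every half-space containing $0$ has probability at least $1/e$.

Each $f_\theta$ is log-concave, so $\Theta$ is open. Hence $\theta\mapsto x_\theta=K'(\theta)$ is a diffeomorphism onto the interior of the support of $F$ (Barndorff-Nielsen 1978, chapter 9). Denote its inverse by $\hat\theta$.

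The Cramér transform of $F_\theta$ is $I_\theta(x)=I(x)-\theta\cdot x+K(\theta)$. Thus $g_\theta=\breve g\,e^{-I_\theta/2}$ and $I_\theta(x_\eta)=\int f_\eta\log(f_\eta/f_\theta)$. Give $\Theta$ the Fisher–Rao metric $K''$, with distance $\delta$ and volume $\lambda(d\theta)=(\det K''(\theta))^{1/2}d\theta$. Put

$$\rho(\theta,\eta)=F(g_\theta g_\eta),\qquad D(\theta)=I(x_\theta),\qquad \Theta_r=\{D\le r\},\qquad V(r)=\lambda(\Theta_r),$$

$$A_r=\{I\le r\},\qquad H(r)=1-F(A_r),\qquad v_r(\theta)=F_\theta(A_r).$$

The set $A_r$ is convex and compact. It lies in the interior of the support because hyperplanes have probability zero.

The *chart at* $\theta$ is the map $z\mapsto\eta=\theta+K''(\theta)^{-1/2}z$. Let $y=K''(\theta)^{-1/2}(x-x_\theta)$, and let $k$ be the cumulant generating function of $y$ under $F_\theta$. Then

$$g_\eta=g_\theta\,e^{[z\cdot y-k(z)]/2},\tag{3}$$

and the metric in the chart is $k''$. By the first fact above, there is a constant $s_0\in(0,1)$ such that on $|z|\le10s_0$ the derivatives of $k$ up to order four are bounded and the eigenvalues of $k''$ lie in $[1/2,2]$. Bubeck & Eldan (2019) use log-concavity in the same way to prove self-concordance.

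In particular, balls of radius $s\le5s_0$ have volume $\asymp s^d$. Write $U^s$ for the $s$-neighbourhood of $U\subset\Theta$. Taking maximal separated subsets shows that $U$ is covered by $Cs^{-d}\lambda(U^{s_0})$ balls of any radius $s\le s_0$. It also shows that $\lambda(U^{s+2s_0})\le C\lambda(U^{s+s_0})$ for $s\ge0$, whence

$$\lambda(U^s)\le Ce^{Cs}\lambda(U^{s_0}).\tag{4}$$

For a smooth function $\phi$ on $\Theta$, let $|\phi|_j(\theta)$ be the sum of the norms of its derivatives of orders $0,\dots,j$ at $z=0$ in the chart at $\theta$. Nearby charts differ by affine maps of bounded distortion. So Morrey's inequality, applied on balls of radius $s_0$, gives for $q>d$ and $j\le3$

$$\sup_U|\phi|_j^q\le C_q\int_{U^{s_0}}|\phi|_{j+1}^q\,d\lambda,\qquad \lambda\big(\{|\phi|>a\}^{s_0}\big)\le C_qa^{-q}\int|\phi|_1^q\,d\lambda.\tag{5}$$

The second inequality follows by summing the first over a maximal $s_0$-separated subset of $\{|\phi|>a\}$.

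By (3), $|g_\cdot(x)|_4(\theta)\le G_\theta(x):=Cg_\theta(x)(1+|y|)^4$. The Cauchy–Schwarz inequality gives, for every Borel set $B$,

$$F(G_\theta^21_B)\le CF_\theta(B)^{1/2}.\tag{6}$$

The first lemma says that correlations, and the influence of any one observation, decay exponentially with distance.

**Lemma 2.1.** *We have $-\log\rho\ge c\min(\delta,\delta^2)$, and*
$$I_\theta(x)\ge c\,\delta(\theta,\hat\theta(x))-C,\qquad G_\theta(x)\le C\breve g(x)\,e^{-c\,\delta(\theta,\hat\theta(x))}.$$

The second describes the distribution of the envelope. For exponential integrability of $I$, see also Giannopoulos & Tziotziou (2025).

**Lemma 2.2.**

1. *$H(r)\le Ce^{-2r/(d+1)}$ for $r\ge0$.*
2. *$\hat\theta(X_1)$ has density $\asymp e^{-D}$ with respect to $\lambda$, and so $I(X_1)$ has density $\asymp e^{-r}V'(r)$.*
3. *$\log V'$ and $\log H$ are Lipschitz on $[1,\infty)$ with constant $C$.*
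4. *$c\log r\le V(r)\le e^{Cr}$ for $r\ge C$.*

The third compares $v_r$ with the indicator of $\Theta_r$.

**Lemma 2.3.** *For $r\ge C$, $s\ge0$ and $e^{-cr}\le\varepsilon\le1/4$,*
$$v_r(\theta)\le Ce^{-c\,\delta(\theta,\Theta_r)},\qquad\lambda(\Theta_r^s)\le Ce^{Cs}V(r),\qquad\lambda\{1-v_r\le\varepsilon\}\ge c\,\varepsilon^CV(r).\tag{7}$$
*For $r\ge C$, $u\ge1$ and $0\le\varepsilon\le1/2$,*
$$\int_{\{v_r\le1-\varepsilon\}}e^{-u^2/(2v_r)}\,d\lambda\le CV(r)\,e^{-(1+\varepsilon)u^2/2}.\tag{8}$$

## 3 Central and outlying observations

Let $W$ be Gaussian white noise on $L^2(F)$. The field $Z_r(\theta)=W(g_\theta1_{A_r})$ has variance $v_r(\theta)$, and it has a smooth version because $A_r$ is compact. Define

$$\Lambda_r(u)=c_d\,u^{d-1}\int_\Theta e^{-u^2/(2v_r)}\,d\lambda,\qquad c_d=2^{-d}(2\pi)^{-(d+1)/2}.\tag{9}$$

This function increases with $r$, and decreases with $u$ on $[\sqrt d,\infty)$.

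**Theorem 3.1.** *For $r\ge C$ the equation $\Lambda_r(b)=1$ has a unique root $b=b(r)\ge\sqrt d$, and $b^2=2\log V(r)+O(\log\log V(r))$. For each real $t$, as $r\to\infty$,*
$$\Lambda_r(b+t/b)\to e^{-t},\qquad P\Big\{\sup_\Theta Z_r\le b+t/b\Big\}\to\exp\{-e^{-t}\}.$$

Now put
$$b_n=b(\log n),\qquad r_n=\log n-26\log b_n,\qquad A=A_{r_n}.$$
Then $b_n\to\infty$, $b_n^2\le C\log n$, and $\breve g\le n^{1/2}b_n^{-13}$ on $A$. Write $S_n^B$ for the process (1) with $g_\theta$ replaced by $g_\theta1_B$. Let $\mathscr O_n$ be the $\sigma$-field generated by the observations outside $A$ and their indices.

The central observations always produce a Gumbel law.

**Theorem 3.2.** *Uniformly in $u\ge\sqrt d$,*
$$P\Big\{\sup_\Theta S_n^A\le u\ \Big|\ \mathscr O_n\Big\}=\exp\{-\Lambda_{r_n}(u)\}+o_p(1).$$
*If $u_n\to\infty$, and $U_n$ is an $\mathscr O_n$-measurable set with $\lambda(U_n^{s_0})\le u_n^C$, then $\sup_{U_n}|S_n^A|=o_p(u_n)$.*

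For the outlying observations, let $\mu_n(u)=nH(\log(nu^2))$, so that $P(J_n\le u)=(1-\mu_n(u)/n)^n$. By Lemma 2.2, for large $n$,

$$\mu_n(u')\le(u/u')^C\mu_n(u)\qquad\text{whenever }u\ge u'\ge b_n^{-13}.\tag{10}$$

**Theorem 3.3.** *We have $M_n\ge J_n-O_p(1)$. Suppose further that $u=u_n\ge b_n/2$ and $\mu_n(u)=O(1)$. Then:*

1. *on the event $\{J_n\le u\}$, $\sup_\Theta S_n^{A^c}\le J_n+o_p(u)$;*
2. *the set $U_n=\{|S_n^{A^c}|>u^{-2}\}$ satisfies $P\{J_n\le u,\ \lambda(U_n^{s_0})>u^C\}\to0$;*
3. *$\lambda\{v_{\log n}-v_{r_n}>u^{-3}\}\le u^C$ for large $n$.*

## 4 Main result

**Theorem 4.1.** *Fix $d\ge1$. As $n\to\infty$, uniformly in $u>0$ and over all log-concave densities on $\mathbb R^d$,*
$$P(M_n\le u)-\exp\big\{-e^{-b_n(u-b_n)}-\mu_n(u)\big\}\to0.\tag{11}$$

*Proof.* Passing to subsequences, suppose that $b_n(u-b_n)\to t\in[-\infty,\infty]$ and $\mu_n(u)\to\tau\in[0,\infty]$. The case $t=-\infty$ follows from the others by monotonicity in $u$, so let $t>-\infty$. Fix $\varepsilon\in(0,1/2)$.

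By Theorem 3.3, $P\{M_n\le u,\ J_n>(1+\varepsilon)u\}\to0$. Together with (10), this settles the case $\tau=\infty$. For $\tau<\infty$, (10) gives
$$P\{|J_n-u|\le\varepsilon u\}\le C\varepsilon\tau+o(1).$$
It therefore suffices to work on the event $\{J_n\le(1-\varepsilon)u\}\in\mathscr O_n$, whose probability is $e^{-\tau}+O(\varepsilon\tau)+o(1)$.

On this event, Theorems 3.2 and 3.3 show that $S_n^A=o_p(u)$ and $S_n\le(1-\varepsilon)u+o_p(u)$ throughout $U_n$. Outside $U_n$ we have $|S_n-S_n^A|\le u^{-2}$. Thus, apart from an event of probability $o(1)$,
$$\sup S_n^A\le u-u^{-2}\ \Longrightarrow\ M_n\le u\ \Longrightarrow\ \sup S_n^A\le u+u^{-2}.$$
By Theorem 3.2, it remains to prove that $\Lambda_{r_n}(u\pm u^{-2})\to e^{-t}$ and to let $\varepsilon\to0$.

Theorem 3.1 gives this limit for $\Lambda_{\log n}$. Since $\Lambda_{r_n}\le\Lambda_{\log n}$, the case $t=\infty$ follows. Let $t$ be finite. The set in Theorem 3.3(3) contributes $O(u^Ce^{-u^2/2})$ to $\Lambda_{\log n}$, and $\{v_{\log n}\le1/2\}$ contributes $o(1)$ by (8). On the rest of $\Theta$ the ratio of the two integrands is $e^{O(1/u)}$. □

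Lemma 2.2(1) and the bound $b_n^2\le C\log n$ now give the following. Its order is attained in section 6.4.

**Corollary 4.2.** *For $d\ge2$ and $x>0$,*
$$\limsup_{n\to\infty}\ \sup_fP\{M_n>xn^{(d-1)/4}\}\le Cx^{-4/(d+1)},$$
*where the supremum is over log-concave densities on $\mathbb R^d$.*

## 5 A necessary and sufficient condition for a Gumbel limit

Roughly, $b_n^2$ measures the logarithm of the volume of $\Theta_{\log n}$, while $J_n^2$ measures the rate at which that volume grows. Comparing the two gives an exact criterion.

**Theorem 5.1.** *For a fixed log-concave density on $\mathbb R^d$, the following are equivalent:*

1. *$V'(r)=o(\log V(r))$ as $r\to\infty$;*
2. *$\mu_n(b_n)\to0$;*
3. *$P\{b_n(M_n-b_n)\le t\}\to\exp\{-e^{-t}\}$ for all $t$;*
4. *$(M_n-\beta_n)/\alpha_n$ has a standard Gumbel limit for some constants $\alpha_n>0$ and $\beta_n$.*

*If instead $V'(r)/\log V(r)\to\infty$, then $\sup_u|P(M_n\le u)-P(J_n\le u)|\to0$.*

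## 6 Examples

Write $\log_j$ for the $j$-fold iterated logarithm. In this section constants may depend on $f$. Note that $M_n$ is invariant under invertible affine maps of $\mathbb R^d$.

Suppose that $H(r)\sim\kappa r^\beta e^{-r}$ with $\beta>0$. Then $V(r)=O(r^{\beta+1})$ by Lemma 2.2, so $b_n^2=O(\log_2n)$, and Theorem 4.1 gives

$$P\{M_n\le x(\log n)^{\beta/2}\}\to\exp\{-\kappa x^{-2}\},\qquad x>0.\tag{12}$$

### 6.1 Normal

Here $I(x)=|x|^2/2$, $\lambda$ is Lebesgue measure, and $\Theta_r$ is the Euclidean ball of radius $R=(2r)^{1/2}$. Hence $V'(r)\asymp r^{d/2-1}$, and a Gumbel limit exists if and only if $d\le2$.

We have $1-v_r\le Ce^{-R/3}$ for $|\theta|\le R-R^{1/2}$, and $v_r\le e^{-(|\theta|-R)^2/2}$ for $|\theta|\ge R$. So $\Lambda_r(u)\sim c_du^{d-1}e^{-u^2/2}V(r)$ when $u^2\asymp\log r$. For $d=1$ this recovers the centring $\log_2n-\log(2\pi^2)$ for $M_n^2$ of Bickel & Chernoff (1993). For $d=2$ it gives
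$$P\{M_n^2\le2\log_2n+\log_3n-\log(16\pi)+2t\}\to\exp\{-e^{-t}\}.$$
For $d\ge3$, the chi-squared tail and (12) give
$$P\{M_n\le x(\log n)^{(d-2)/4}\}\to\exp\{-x^{-2}/\Gamma(d/2)\}.$$

### 6.2 Gamma and Laplace coordinates

For independent coordinates, $I$ is the sum of the coordinate transforms, and $V'$ is the convolution of the coordinate functions $V'$.

A gamma variable with shape $\alpha\ge1$ has $I(x)=x-\alpha-\alpha\log(x/\alpha)$. Its lower tail gives $H(r)\sim\kappa_\alpha e^{-r}$, where $\kappa_\alpha=(\alpha/e)^\alpha/\Gamma(\alpha+1)$. For $d\ge2$ such coordinates, (12) therefore holds with $\beta=d-1$ and $\kappa=\kappa_\alpha^d/(d-1)!$.

A Laplace variable has $I(x)=|x|-\log|x|+\log(2/e)+o(1)$, $H(r)\sim2e^{-r}/(er)$ and $V'(r)\asymp1/r$. For $d$ such coordinates $V'(r)=O((\log r)^{d-1}/r)$, so the Gumbel law holds for every $d$.

One exponential and one Laplace coordinate give a critical case. Here $H(r)\sim2e^{-2}e^{-r}\log r$ and $V(r)\asymp r\log r$, so
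$$P\{M_n\le x(2\log_2n)^{1/2}\}\to\begin{cases}0,&x<1,\\ \exp\{-(ex)^{-2}\},&x>1.\end{cases}$$
This limit has an atom at 1, so it is not an extreme value distribution.

### 6.3 Spherical exponential

Let $f(x)\propto e^{-|x|}$, and put $a=(d+1)/2$ and $\varepsilon=1-|\theta|$. Then $K(\theta)=-a\log(1-|\theta|^2)$. As $\varepsilon\to0$,
$$D\sim a/\varepsilon,\qquad|dD/d\varepsilon|\asymp\varepsilon^{-2},\qquad\lambda(d\theta)\asymp\varepsilon^{-a}d\theta.$$
Thus $V'(r)\asymp r^{(d-3)/2}$, and a Gumbel limit exists if and only if $d\le3$.

This example shows that the variance in (9) is needed. For $|\theta|\ge1/2$, the density of $|X|$ under $F_\theta$ is $\asymp\varepsilon^as^{a-1}e^{-\varepsilon s}$ at $s\ge1$. So for $d=2,3$ and $b=b(r)$, the sets $\{1-v_r\le b^{-2}\}$ and $\{1-v_r\le b^{-3/2}\}$ both have volume $\asymp(r/\log b)^{(d-1)/2}$, which is $o(V(r))$. By (8),
$$b_n^2=(d-1)(\log_2n+\log_3n-\log_4n)+O(1).$$

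### 6.4 Uniform on a smooth convex body

Let $d\ge2$, and let $F$ be uniform on a convex body $\mathcal C$ with $C^2$ boundary and positive Gauss curvature $\varkappa$. Let $h$ be its support function and $a=(d+1)/2$. Laplace's method gives, uniformly over unit vectors $\omega$ as $t\to\infty$,
$$e^{K(t\omega)}\sim|\mathcal C|^{-1}(2\pi)^{a-1}\varkappa^{-1/2}\,t^{-a}e^{th(\omega)},$$
where $\varkappa$ is evaluated at the boundary point with normal $\omega$.

Let $x$ be at distance $s\to0$ from the boundary. Then $h(\omega)-\omega\cdot x\ge s$, with equality at the normal of the nearest boundary point, and this difference is $O(s)$ only near that normal. Minimising over $t$ and $\omega$ gives
$$e^{-I(x)}\sim|\mathcal C|^{-1}(2\pi)^{a-1}\varkappa^{-1/2}(es/a)^a.$$
Solving for $s$ and integrating over the boundary gives $H(r)\sim\kappa e^{-r/a}$, with $\kappa$ as below. Hence
$$P\{M_n\le xn^{(d-1)/4}\}\to\exp\{-\kappa x^{-4/(d+1)}\},\qquad\kappa=\frac{d+1}{2e}\,\frac{\int_{\partial\mathcal C}\varkappa^{1/(d+1)}}{(2\pi|\mathcal C|)^{(d-1)/(d+1)}}.$$
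The integral is the affine surface area, which plays the same role for floating bodies (Schütt & Werner 1990).

### 6.5 Uniform on a polytope

Let $d\ge2$, and let $F$ be uniform on a polytope $\mathcal C$ with $N$ flags, that is, chains of faces $P_0\subset\dots\subset P_d$ with $\dim P_j=j$. Then (12) holds with
$$\beta=d-1,\qquad\kappa=\frac{N}{e^d\,d!\,(d-1)!}.$$
The decomposition used below follows Schütt (1991).

Fix a flag and let $z_j$ be the centroid of $P_j$. The points $x=z_0+\sum_jt_j(z_j-z_{j-1})$ with $1=t_0>t_1>\dots>t_d>0$ form a simplex, on which $F(dx)=\gamma\,dt$ for a constant $\gamma$. These simplices tile $\mathcal C$.

Take coordinates $w$ with origin $z_0$ and basis $t_j(z_j-z_{j-1})$, so that $x$ becomes $\mathbf 1=(1,\dots,1)$. If $P_j$ is the first face of the flag not contained in a given facet, the inequality for that facet reads
$$w_j+\sum_{i>j}a_i(t_i/t_j)w_i\ge0,$$
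with fixed $a_i$ and $w_0=1$. Its left side is bounded away from zero at $\mathbf 1$, and every $j\ge1$ occurs for some facet. So the rescaled polytope $\mathcal C'$ depends continuously on the ratios $t_j/t_{j-1}\in[0,1]$, contains no line, and has $\mathbf 1$ in its interior. It is the positive orthant when all the ratios vanish.

Now $e^{-I(x)}=\gamma\psi\,t_1\cdots t_d$, where $\psi=\inf_\theta\int_{\mathcal C'}e^{\theta\cdot(w-\mathbf 1)}dw$. These integrals are convex in $\theta$, and they vary continuously with the ratios near the minimiser. Hence $\psi$ is continuous and positive, and it equals $e^d$ for the orthant.

Under $dt$, the variable $\sigma=-\log(t_1\cdots t_d)$ has density $\sigma^{d-1}e^{-\sigma}/[d!(d-1)!]$. Conditionally on $\sigma$, all the ratios tend to zero in probability as $\sigma\to\infty$. Each flag therefore contributes $(1+o(1))r^{d-1}e^{-r-d}/[d!(d-1)!]$ to $H(r)$.

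## 7 Proofs

### 7.1 Proof of Lemma 2.1

Parametrise the segment from $\theta$ to $\eta$ linearly by $\sigma\in[\alpha,\beta]$, and let $\phi$ be the restriction of $K$ to it. Then
$$-\log\rho(\theta,\eta)=\tfrac12\int_\alpha^\beta\min(\sigma-\alpha,\beta-\sigma)\,\phi''(\sigma)\,d\sigma.$$
This is at least the sum of the corresponding quantities over any subdivision of the segment. A piece of Fisher–Rao length $\ell\le s_0$ lies in a chart and contributes at least $c\ell^2$. Subdividing into the fewest pieces of equal length at most $s_0$ proves the first claim.

Jensen's inequality gives $I_\theta(x_\eta)\ge-2\log\rho(\theta,\eta)$, which proves the second. Finally, $I_\theta(x)\ge z\cdot y-k(z)$, and the choice $z=s_0y/|y|$ gives $|y|\le C(1+I_\theta)$. Thus $G_\theta\le C\breve g\,e^{-I_\theta/4}$, and the third claim follows from the second. □

### 7.2 Proof of Lemma 2.2

(1) If $I(x)>r$, Chernoff's bound places $x$ in a half-space of probability at most $e^{-r}$. For $d=1$ this gives $H(r)\le2e^{-r}$.

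For $d\ge2$ we use the following bound (Bárány & Larman 1988). In a convex body of unit volume, the union of all caps of volume at most $\varepsilon$ has volume at most $C\varepsilon^{2/(d+1)}$.

For $j\ge1$ let $L_j=\{f\ge e^{-j}\sup f\}$ and $w_j=e^{-j}|L_j|\sup f$, and let $\pi_j$ be the uniform distribution on $L_j$. Log-concavity gives $|L_j|\le j^d|L_1|$, so $w_j\le j^de^{1-j}$. Also $w_j\pi_j\le F\le e\sum_iw_i\pi_i$. Therefore
$$H(r)\le C\sum_jw_j(e^{-r}/w_j)^{2/(d+1)}\le Ce^{-2r/(d+1)}.$$

(2) The Lebesgue density of $\hat\theta(X_1)$ is $e^{-D(\theta)}f_\theta(x_\theta)\det K''(\theta)$. The second fact in section 2 gives $f_\theta(x_\theta)\asymp(\det K''(\theta))^{-1/2}$.

(3) Put $\nu^2=\theta^TK''(\theta)\theta$. If $\nu<s_0$, the origin has a coordinate $z$ with $|z|=\nu$ in the chart at $\theta$, and $D(\theta)=k(z)\le\nu^2<1$. So $\nu\ge s_0$ wherever $D\ge1$.

Along a ray $\theta=e^\sigma\omega$ we have $dD/d\sigma=\nu^2$. Moreover $D$ increases to infinity along the ray, since each $\Theta_r$ is compact. Hence
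$$V'(r)=\int_{S^{d-1}}\Big[\,|\theta|^d(\det K'')^{1/2}\nu^{-2}\Big]_{D=r}\,d\omega.$$
The bound on $k'''$ gives $d\log\det K''/d\sigma=O(\nu)$ and $d\log\nu^2/d\sigma=2+O(\nu)$. So the logarithmic derivative of the integrand with respect to $r$ is $O((1+\nu)/\nu^2)=O(1)$ for $r\ge1$. This proves the claim for $V'$. Part (2) then gives $-H'\le CH$.

(4) By Lemma 2.1, $\Theta_r$ lies in a ball of radius $C(1+r)$, so (4) gives the upper bound. Along a path of unit speed, $|\dot D|\le\nu$ and $|\dot\nu|\le1+C\nu$. Thus $D(\theta)\le Ce^{C\delta(0,\theta)}$, and $\Theta_r$ contains a ball of radius $c\log r$. Since $\Theta$ is connected and of infinite diameter, this ball contains at least $c\log r$ disjoint balls of radius $s_0$. □

### 7.3 Proof of Lemma 2.3

On $A_r$ we have $I_\theta\ge c\,\delta(\theta,\Theta_r)-C$. Lemma 2.2(1), applied to $F_\theta$, gives the first bound in (7).

Next let $\theta\in\Theta_r$ and $0<R<\delta(0,\theta)$. Choose $\eta$ on the segment from $0$ to $\theta$ with $\delta(\theta,\eta)=R$, and put $\Delta=I_\eta(x_\theta)\ge cR-C$. Chernoff's bound gives
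$$F_\eta\{\theta\cdot x\ge\theta\cdot x_\theta\}\le e^{-\Delta}.$$
On the complementary half-space,
$$I(x)-I_\eta(x)=\eta\cdot x-K(\eta)\le\eta\cdot x_\theta-K(\eta)\le r-\Delta.$$
Hence $1-v_r(\eta)\le e^{-\Delta}+F_\eta\{I_\eta>\Delta\}\le Ce^{-cR}$.

Also $1-v_r(0)=H(r)$. It follows that $\Theta_r$ lies within distance $C\log(1/\varepsilon)$ of $U=\{1-v_r\le c\varepsilon^2\}$. By (3) and the Cauchy–Schwarz inequality, $U^{s_0}\subset\{1-v_r\le\varepsilon\}$. So (4) yields
$$\lambda(\Theta_r^s)\le Ce^{Cs}\varepsilon^{-C}\lambda\{1-v_r\le\varepsilon\},$$
which proves the third bound.

If $\theta\notin\Theta_r$, some half-space containing $x_\theta$ misses $A_r$, so $1-v_r(\theta)\ge1/e$. Taking $\varepsilon=1/4$ in the last display therefore proves the second bound.

For (8), sum over the shells $j\le\delta(\theta,\Theta_r)<j+1$. The $j$th shell has volume at most $Ce^{Cj}V(r)$, and on its intersection with $\{v_r\le1-\varepsilon\}$ we have $1/v_r\ge\max(1+\varepsilon,ce^{cj})$. □

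### 7.4 Proof of Theorem 3.1

We drop the subscript $r$ from $Z$, $v$ and $\Lambda$, and write $V=V(r)$.

*The level $b$.* By Lemma 2.3,
$$cVe^{-2u^2/3}\le\Lambda(u)\le CVu^{d-1}e^{-u^2/2}\qquad(u\ge\sqrt d).$$
So $b$ exists, $b\to\infty$ and $b^2\le Cr$. Using (7) with $\varepsilon=b^{-2}$ now gives

$$b^{-C}V\le e^{b^2/2}\le b^CV.\tag{13}$$

Let $\Theta^*=\{1-v<b^{-3/2}\}$. By (8) and (13), its complement contributes $o(1)$ to $\Lambda(b+t/b)$. Since $v\to1$ uniformly on $\Theta^*$, we obtain $\Lambda(b+t/b)\to e^{-t}$.

*Rough bounds.* By (6) and (7), for $q\ge4$,

$$E|Z|_4^q(\theta)\le C_qe^{-cq\,\delta(\theta,\Theta_r)}.\tag{14}$$

So (5) and (7) give, for all sufficiently large $q$ and all $R\ge0$,

$$E\sup_U|Z|_3^q\le C_q\lambda(U^{s_0}),\qquad E\sup_{\delta(\theta,\Theta_r)\ge R}|Z|_1^q\le C_qVe^{-R}.\tag{15}$$

In particular $Z$ vanishes at infinity, so its supremum is attained when positive. The maximiser is almost surely unique, because all increments have positive variance (Kim & Pollard 1990, Lemma 2.6).

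Cover the $j$th shell of section 7.3 by $Cb^{2d}e^{Cj}V$ balls of radius $b^{-2}$. On each ball the expected supremum of $Z$ is at most $Cb^{-2}$, by (15). Apply the Borell–TIS inequality on each ball and sum as for (8). For $b/2\le u\le2b$ and $0\le\varepsilon\le1/2$ this gives
$$P\Big\{\sup_{v\le1-\varepsilon}Z>u\Big\}\le Cb^{2d}Ve^{-(1+\varepsilon)u^2/2}.$$
By (13), with probability tending to one,

$$\sup_\Theta Z\le2b\qquad\text{and}\qquad\sup_{\Theta\setminus\Theta^*}Z\le b+t/b.\tag{16}$$

*The Rice formula.* Take derivatives at $\theta$ in the chart at $\theta$. The vector $(Z(\theta),Z'(\theta))$ is nondegenerate; call its density $p_\theta$. Conditioned on this vector being $(x,0)$, the field has the law of
$$Z^{\theta,x}=Z+\gamma_0\,[x-Z(\theta)]-\gamma_1\cdot Z'(\theta),$$
where the functions $\gamma_0,\gamma_1$ are the regression coefficients.

The weighted Rice formula for smooth nondegenerate Gaussian fields (Azaïs & Wschebor 2009, Theorem 6.4) gives the probability that the maximum is attained in $\Theta^*$ and lies in $(u_1,u_2]$, for $u_1>0$, as

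$$\int_{u_1}^{u_2}\int_{\Theta^*}E\Big[\big|\det(Z^{\theta,x})''(\theta)\big|\,1\{\sup Z^{\theta,x}\le x\}\Big]\,p_\theta(x,0)\,\lambda(d\theta)\,dx.\tag{17}$$

Here the indicator is obtained from bounded continuous weights by monotone convergence.

The following estimates are uniform in $\theta\in\Theta^*$ and $x\in[b/2,2b]$. By (3), the first two derivatives of $g_\eta$ at $\theta$ are $g_\theta y/2$ and $g_\theta(yy^T/4-\mathrm{Id}/2)$. Hölder's inequality therefore gives
$$\operatorname{Var}Z'=\tfrac14\mathrm{Id}+o(1),\qquad\operatorname{Cov}(Z,Z'')=-\tfrac14\mathrm{Id}+o(1),\qquad|\operatorname{Cov}(Z,Z')|\le C(1-v)^{5/6}\le Cb^{-5/4}.$$
Thus $\operatorname{Var}(Z\mid Z')=v-O(b^{-5/2})$, and
$$p_\theta(x,0)\sim2^d(2\pi)^{-(d+1)/2}e^{-x^2/(2v)}.$$
Also $x^{-1}(Z^{\theta,x})''(\theta)\to-\mathrm{Id}/4$ in every $L^q$. So the integrand of (17) equals

$$c_d\,x^de^{-x^2/(2v)}\big[P\{\sup Z^{\theta,x}\le x\}+o(1)\big].\tag{18}$$

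*Removing the conditioning.* We compare the conditioned and unconditioned fields, as in the coupling form of the Stein–Chen method (Barbour *et al.* 1992). The covariance estimates and the Cauchy–Schwarz inequality show that, uniformly in $\eta$,
$$|\gamma_0|_3+|\gamma_1|_3\le C,\qquad\gamma_0(\eta)=\rho(\theta,\eta)+o(1),$$
$$|\gamma_0(\eta)|+|\gamma_1(\eta)|\le CF[g_\eta g_\theta(1+|y|)]\le C\rho(\theta,\eta)^{1/2}.$$

Let $U$ be the ball about $\theta$ of radius $C_0\log b$, with $C_0$ a large constant. By Lemma 2.1, with probability tending to one, $|Z^{\theta,x}-Z|\le b^{-2}$ outside $U$. On $U$, (4) and (15) with $q$ large show that $|Z|_3$ and $|Z^{\theta,x}-x\gamma_0|_3$ are $o_p(b)$.

At $\theta$, the field $Z^{\theta,x}$ has value $x$, gradient zero and Hessian $-x[\mathrm{Id}/4+o_p(1)]$. Its third derivatives nearby are at most $Cx+o_p(b)$. So, with probability tending to one, it is at most $x$ on a ball about $\theta$ of small fixed radius. On the rest of $U$, Lemma 2.1 gives $Z^{\theta,x}\le(1-c)x+o_p(b)$.

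Writing $Q(x)=P\{\sup Z\le x\}$, we conclude that

$$Q(x-b^{-2})-o(1)\le P\{\sup Z^{\theta,x}\le x\}\le Q(x+b^{-2})+o(1).\tag{19}$$

*Conclusion.* Let $\Psi$ be a subsequential limit of the monotone functions $t\mapsto Q(b+t/b)$. Put $x=b+t/b$ in (16)–(19). At continuity points of $\Psi$ we obtain
$$\Psi(t_2)-\Psi(t_1)=\int_{t_1}^{t_2}e^{-t}\Psi(t)\,dt.$$
Taking $u_2=2b$ and bounding the probability in (18) by one gives $1-\Psi(t)\le e^{-t}$. Hence $\Psi(t)=\exp\{-e^{-t}\}$. □

### 7.5 Proof of Theorem 3.2

Write $b=b_n$, $r=r_n$ and $Z=Z_r$. Lemma 2.2(3) gives $V(r)\le V(\log n)\le b^CV(r)$, so $b(r)\sim b$.

Given $\mathscr O_n$, the $m$ remaining observations $X_i'$ are independent with law $F_A=F(\cdot\mid A)$. Since $H(r)\le n^{-c}$, we have $m-nF(A)=O_p(n^{1/2-c})$. Also $F_Ag_\theta\le2$. Thus $S_n^A$ differs uniformly by $O_p(n^{-c})$ from
$$\tilde S(\theta)=n^{-1/2}\sum_{i\le m}[g_\theta(X_i')-F_Ag_\theta].$$
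We may treat $m$ as fixed, with $|m-nF(A)|\le n^{1/2}$.

For any Borel set $B$, Rosenthal's inequality gives

$$E|S_n^B|_4^q(\theta)\le C_q\big\{F(G_\theta^21_B)^{q/2}+n^{1-q/2}F(G_\theta^q1_B)\big\}.\tag{20}$$

The same bound holds for $\tilde S$, with $B=A$. On $A$, Lemma 2.1 gives $n^{-1/2}G_\theta\le Ce^{-c\,\delta(\theta,\Theta_r)}$. So $\tilde S$ satisfies (14), and hence (15). Taking $q$ large in (15) proves the second assertion of the theorem.

The centred Gaussian field with the covariance of $\tilde S$ is
$$\tilde Z(\theta)=\Big[\frac{m}{nF(A)}\Big]^{1/2}\big[Z(\theta)-Z(0)F_Ag_\theta\big].$$
It too satisfies (14) and (15). Since $F_Ag_\theta\le2\rho(0,\theta)$, the subtracted term is $O_p(b^{-2})$ outside a ball of radius $C\log b$ about $0$. Inside that ball both $Z$ and $\tilde Z$ are $o_p(b)$. Hence $\sup\tilde Z=\sup Z+o_p(1/b)$. This way of removing the centring is due to Bickel & Chernoff (1993) and Stewart & Robinson (2004).

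Take an $e^{-b^2}$-net of $\Theta_r^R$, where $R=b^2$, with $p\le e^{Cb^2}$ points. By (13) and (15), both $\tilde S$ and $\tilde Z$ are $o_p(1)$ outside $\Theta_r^R$. Inside it, their suprema are within $o_p(b^{-2})$ of their maxima on the net.

On the net we use Lindeberg's method with the smooth maximum, following Chernozhukov *et al.* (2013). Let $\chi$ be smooth and nonincreasing, equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. With $\beta=b^5$, put
$$\Phi(w)=\chi\Big(b^2\Big[\beta^{-1}\log\sum_{j\le p}e^{\beta w_j}-u\Big]\Big).$$
This lies between the indicators of $\{\max_jw_j\le u-Cb^{-2}\}$ and $\{\max_jw_j\le u+Cb^{-2}\}$.

The third derivatives of $\Phi$ are sums of terms, each containing a product of at most three of the weights $e^{\beta w_j}/\sum_le^{\beta w_l}$. A shift of $w$ by $\xi$ multiplies each weight by at most $e^{2\beta|\xi|_\infty}$. Consequently there are functions $a_{jkl}$ with
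$$|\partial_{jkl}\Phi(w+\xi)|\le e^{6\beta|\xi|_\infty}a_{jkl}(w),\qquad\sum_{j,k,l}a_{jkl}(w)\le Cb^2\beta^2=Cb^{12}.$$

Replace the summands $\xi$ of $\tilde S$, one at a time, by Gaussian vectors $\zeta$ with the same covariance. By Taylor's formula, the total change in $E\Phi$ is at most
$$Cb^{12}\,n\max_jE\big[|\xi_j|^3e^{6\beta|\xi|_\infty}+|\zeta_j|^3e^{6\beta|\zeta|_\infty}\big]\le Cb^{12}(b^{-13}+n^{-1/2})\to0.$$
Here we used $|\xi|_\infty\le b^{-13}$, $E\xi_j^2\le2/n$ and $\beta(n^{-1}\log p)^{1/2}\to0$.

So $\sup\tilde S$ has the Gumbel limit that Theorem 3.1 gives for $\sup Z$. Monotonicity in $u$ makes the approximation uniform. □

### 7.6 Proof of Theorem 3.3

Condition on the observation $X^*$ that attains $J_n$, and put $p=F\{\breve g>\breve g(X^*)\}$. This is distributed as the minimum of $n$ uniform variables, so $np=O_p(1)$. The other observations are independent with law $F(\cdot\mid\breve g\le\breve g(X^*))$. Since $Fg_\theta^2=1$, the variable $S_n(\hat\theta(X^*))-J_n$ has conditional mean at least $-1-(np)^{1/2}$ and conditional variance at most $1/(1-p)$. This proves $M_n\ge J_n-O_p(1)$.

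For fixed $0<\varepsilon\le1$, split $A^c$ into
$$T_\varepsilon=\{\breve g>\varepsilon un^{1/2}\},\qquad B_\varepsilon=A^c\setminus T_\varepsilon.$$
By Lemma 2.1 and (4), there is a constant $q_0$ such that $\int G_\theta(x)^q\lambda(d\theta)\le C_q\breve g(x)^q$ for all $q\ge q_0$. Minkowski's inequality and (10) then give

$$\Big\{\int F(G_\theta^21_{B_1})^{q_0/2}\,d\lambda\Big\}^{2/q_0}\le CF(\breve g^21_{B_1})\le Cu^2\mu_n(b_n^{-13})\le u^C.\tag{21}$$

*Proof of (3).* We have $v_{\log n}-v_{r_n}\le F(G_\theta^21_{B_1})$, so (3) follows from (21) and Markov's inequality.

*Proof of (1).* Since $F(G_\theta^2)\le C$, (21) shows that the first term of (20), with $B=B_\varepsilon$, has integral at most $C_qu^{C_1}$. The exponent $C_1$ does not depend on $q\ge q_0$, and we take it larger than the exponent in (10). For $q>C_1$, dividing the range of $\breve g$ dyadically and using (10) gives
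$$n^{1-q/2}F(\breve g^q1_{B_\varepsilon})\le C_q\,\mu_n(u)\,\varepsilon^{q-C_1}u^q.$$
Therefore

$$E\int|S_n^{B_\varepsilon}|_1^q\,d\lambda\le C_q\big\{u^{C_1}+\mu_n(u)\,\varepsilon^{q-C_1}u^q\big\}.\tag{22}$$

Fix a large $q>2C_1$. By (5) and (22),
$$\lim_{\varepsilon\to0}\limsup_{n\to\infty}P\{\sup|S_n^{B_\varepsilon}|>\varepsilon^{1/2}u\}=0.$$

For fixed $\varepsilon$, the number $N$ of observations in $T_\varepsilon$ has bounded mean $\mu_n(\varepsilon u)$. By Lemma 2.2(2) and (4), the expected number of pairs among them whose values of $\hat\theta$ lie within distance $R$ is at most
$$C\mu_n(\varepsilon u)\,(\varepsilon u)^{-2}e^{CR},$$
which tends to zero for fixed $R$. If there is no such pair, each $\theta$ is within $R/2$ of at most one of these values. Lemma 2.1 then gives
$$\sup S_n^{T_\varepsilon}\le J_n(1+CNe^{-cR}).$$
Let $n\to\infty$, then $R\to\infty$, then $\varepsilon\to0$.

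*Proof of (2).* On $\{J_n\le u\}$ we have $S_n^{A^c}=S_n^{B_1}-\phi$, where $\phi(\theta)=n^{1/2}F(g_\theta1_{T_1})$. For small $c$, Lemma 2.2(1) applied to $F_\theta$ gives $F(G_\theta^2e^{cI_\theta})\le C$. So, by the Cauchy–Schwarz inequality,
$$|\phi|_1^2(\theta)\le CnF(e^{-cI_\theta}1_{T_1}).$$
For $q$ large, Minkowski's inequality, Lemma 2.1 and (4) give $\int|\phi|_1^q\,d\lambda\le C_q\mu_n(u)^{q/2}$. Combining this with (22),
$$E\int|S_n^{B_1}-\phi|_1^q\,d\lambda=O(u^q).$$
The second inequality in (5), with $a=u^{-2}$, now proves (2). □

### 7.7 Proof of Theorem 5.1

Put $\ell_n=\log(nb_n^2)$. By Lemma 2.2,

$$\mu_n(b_n)\asymp b_n^{-2}\int_0^\infty e^{-s}V'(\ell_n+s)\,ds\ge cb_n^{-2}V'(\ell_n).\tag{23}$$

Since $b_n^2\sim2\log V(\log n)$ and $V(r+1)\le CV(r)$ for large $r$, the sequence $\ell_n$ increases to infinity with bounded steps.

*(1) and (2) are equivalent.* Under (1), $(\log V)'\le1$ eventually, so $\log V(\ell_n+s)\le b_n^2+s$ for large $n$. The integral in (23) is then $o(b_n^2)$, which gives (2). Conversely, (2) and (23) give $V'(\ell_n)=o(\log V(\ell_n))$. Lemma 2.2(3) extends this to all $r\to\infty$.

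*(2) implies (3), which implies (4).* The first implication follows from Theorem 4.1 and (10). The second is immediate.

*(4) implies (2).* Suppose that $\mu_n(b_n)\ge\tau>0$ along a subsequence. For $j\ge1$ define $u_{nj}$ by $\mu_n(u_{nj})=\tau e^{-j}$. By (10),
$$u_{n1}\ge e^cb_n,\qquad u_{n,j+1}\ge e^cu_{nj}.$$
Theorem 4.1 gives $P(M_n\le u_{nj})\to\exp\{-\tau e^{-j}\}$. So (4) forces $(u_{n,j+1}-u_{nj})/\alpha_n\to1$ for every $j$. But for $j\ge2$,
$$u_{n,j+1}-u_{nj}\ge(e^c-1)e^{c(j-2)}(u_{n2}-u_{n1}),$$
which is a contradiction when $j$ is large.

Finally, if $V'/\log V\to\infty$, then $\mu_n(2b_n)\to\infty$ by (23) and (10). For $u\le2b_n$, both $P(M_n\le u)$ and $P(J_n\le u)$ tend to zero. For $u>2b_n$, the Gumbel term in (11) tends to zero uniformly. □
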